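\documentclass[peerreview,12pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}

\title{\LARGE How Far Can Coordination Replace Pricing in Spatial Aloha Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the medium access game of Hanawal, Altman and Baccelli, the selfish nodes of a dense Poisson network pay a price $\rho$ per transmission. The density of successful transmissions at the symmetric equilibrium is proportional to $\rho\log(1/\rho)$. We determine how much a mediator can improve on this in the bipolar model with Rayleigh fading, path loss exponent $\beta>2$ and no noise. The mediator sees all locations, but not the current fading, and sends private recommendations that are not binding. For small $\rho$, and node intensity $\lambda$ at least a constant times $\log^2(1/\rho)$, the best stationary correlated equilibria have density of success $\Theta(\rho\log^2(1/\rho))$. With the delay based utility and large $\lambda$, any price below a small multiple of $\lambda^2$ forces a delay of $\exp(\Omega(\sqrt\lambda))$. We then consider $K$ operators who pay no price and choose location dependent access intensities on a large torus, in the dense limit. The best density of success is $\exp(-\Theta(K))$ at Nash equilibria, $\exp(-\Theta(K^{(2\beta-2)/(3\beta-2)}))$ at correlated equilibria, and $\exp(-\Theta(\sqrt K))$ at coarse correlated equilibria.
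\end{abstract}

\begin{IEEEkeywords}
Game Theory; Correlated Equilibrium; Pricing; Medium Access Control; Stochastic Geometry; Spectrum Sharing
\end{IEEEkeywords}

\section{INTRODUCTION}
This paper asks whether selfish access to a wireless medium can be made efficient by coordination instead of by prices. On a single collision channel it can. A mediator names one node at random in each slot, and no other node wants to transmit, since it would surely fail. The channel is then fully used, however cheap a transmission is.

For spatial networks, Hanawal, Altman and Baccelli \cite{HAB} showed that a suitable price makes a symmetric Nash equilibrium (SNE) as good as the best common medium access probability (MAP). Their formulas also show what goes wrong when transmissions are cheap. In a dense network the density of success at price $\rho<1$ is proportional to $\rho\log(1/\rho)$, and the nodes have zero utility. Their nodes decide independently and use no information about locations. We study how far these results can be improved when both restrictions are removed.

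We work under the following assumptions.
\begin{itemize}
\item The links form a Poisson bipolar network of intensity $\lambda$, and all are saturated.
\item Reception is decided by a threshold on the signal to interference ratio, with Rayleigh fading and path loss exponent $\beta>2$.
\item Access decisions may depend on all locations and on any private or shared signals, but not on the fading in the current slot. Their law is translation invariant.
\end{itemize}

Our results are as follows.
\begin{enumerate}
\item With the goodput based utility, coordination gains exactly one logarithm. For small $\rho$ and $\lambda$ at least a constant times $\log^2(1/\rho)$, every correlated equilibrium has density of success $O(\rho\log^2(1/\rho))$. We construct one in which even the net utility per unit area has this order. Public knowledge of the whole topology gains at most a constant factor as $\lambda\to\infty$.
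\item With the delay based utility, the price of order $\lambda^2$ used in \cite{HAB} cannot be lowered by more than a constant factor. For large $\lambda$ and prices below a small multiple of $\lambda^2$, every correlated equilibrium has delay $\exp(\Omega(\sqrt\lambda))$.
\item Coordination is worth much more between finitely many operators, a type of game that \cite{HAB} proposes for future study. We treat it at price zero, on a large torus, and in the dense limit, where an operator chooses an arbitrary intensity measure of active links. As the number $K$ of operators grows, the best density of success is
\[
e^{-\Theta(K)},\qquad e^{-\Theta(K^{(2\beta-2)/(3\beta-2)})},\qquad e^{-\Theta(\sqrt K)}
\]
at Nash, correlated and coarse correlated equilibria respectively. For $\beta=4$ the three powers of $K$ are $1$, $3/5$ and $1/2$.
\end{enumerate}

One geometric fact explains the gains and their limits. A mediator can create a \emph{hole}, that is, a local minimum of the interference, and keep its position secret. A hole where the success probability is $e^{-v}$ can serve $O(v)$ links. Its area cannot be made smaller than order $1/v$, so a node that ignores the mediator has a fair chance of finding it.

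\noindent\textbf{Related Work:}
Correlated equilibria are due to Aumann \cite{Aumann}, and their coarse version to Moulin and Vial \cite{MV}. Their advantage over Nash equilibria is studied for general games in \cite{AMT}. Using obedience constraints to cover all information structures at once is a standard method; see \cite{BM}. Altman, Bonneau and Debbah \cite{ABD} showed that correlating signals can improve slotted Aloha with a finite population. That paper and \cite{HAB} are the closest to ours.

The bipolar model comes from \cite{BBM}. Baccelli and Singh \cite{BS} let the MAPs depend on the topology, for nodes that cooperate. Dams, Hoefer and Kesselheim \cite{DHK} give constant factor guarantees for no-regret learning under Rayleigh fading, with rewards that correspond to a constant price. Grokop and Tse \cite{GT} find the Nash equilibria between two networks that each choose one MAP and a rate. To our knowledge, the order of the best correlated equilibrium of a spatial Aloha game has not been determined before.

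Section \ref{sec:model} sets up the model. Section \ref{sec:team} gives an inequality that holds for all schedules, and a way of building holes. Sections \ref{sec:goodput} and \ref{sec:delay} treat the two utilities of \cite{HAB}, and Section \ref{sec:operators} treats operators. Section \ref{sec:conclusion} concludes. The proofs are collected in the Appendices.

\section{MODEL AND SETUP}\label{sec:model}
The transmitters $X_i$ form a Poisson process of intensity $\lambda$ in the plane. The receiver $y_i$ lies at distance $r>0$ from $X_i$, in an independent uniform direction. The receivers therefore form a Poisson process of intensity $\lambda$ as well. All powers are equal, the path loss is $|x|^{-\beta}$ with $\beta>2$, the fading variables are i.i.d.\ exponential, and there is no noise. A transmission succeeds if its signal to interference ratio exceeds $T>0$. Put
\[
h(x)=\frac{1}{1+|x|^\beta/(Tr^\beta)},\qquad
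k(x)=\frac1{2\pi}\int_0^{2\pi}h(x-re^{\mathrm i\vartheta})\,d\vartheta,\qquad
C=\int h=\int k .
\]

A \emph{schedule} is a family of marks $e_i\in\{0,1\}$ such that the marked network is stationary and independent of the fading in the slot. Node $i$ is \emph{active} if $e_i=1$. Given the marked network, a transmission by node $i$ would succeed with probability \cite{BS}
\[
q_i=\prod_{j\ne i}\big(1-e_jh(y_i-X_j)\big).
\]
Define the continuous field $Q(y)=\prod_j(1-e_jh(y-X_j))$. Since $1-h=1/(1+T)$ at distance $r$,
\begin{equation}\label{eq:qQ}
Q(y_i)\le q_i\le(1+T)Q(y_i).
\end{equation}
With $\E^0$ the Palm expectation, let
\[
p=\E^0[e_0],\qquad g=\E^0[e_0q_0],\qquad d_s=\lambda g,\qquad \bar q=\E^0[q_0].
\]
These are the MAP, the goodput, the density of success, and the success probability of a typical node that transmits whatever its mark is. As in \cite{HAB}, the utility of a node is either $g-\rho p$ (goodput based) or $-1/g-\rho p$ (delay based).

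\begin{defn}\label{def:CE}
A schedule is a \emph{correlated equilibrium} if the typical node cannot raise its utility by replacing $e_0$ with a randomized function of $e_0$, the other marks being unchanged.
\end{defn}

A node can make such a deviation whatever else it knows. Upper bounds under Definition \ref{def:CE} thus apply to stationary equilibria under every information structure that excludes the current fading.

\noindent\textbf{Conventions:}
Constants are positive and depend only on $\beta$, $T$ and $r$. This includes those hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $\Theta$. The value of $c$ may change from one occurrence to the next. $B(z,s)$ is the closed disc of center $z$ and radius $s$. For $\ell\ge1$ let $\TT_\ell=\mathbb R^2/\ell\mathbb Z^2$ and $k_\ell(x)=\sum_{n\in\mathbb Z^2}k(x+\ell n)$. On a torus, $|x|$ is the distance to $0$. Functions and measures on a torus are identified with their periodic extensions.

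Since $\beta>2$, each kernel $f\in\{h,k,k_\ell\}$ is even and $C^2$, and uniformly in $\ell$,
\begin{equation}\label{eq:kernel}
f(x)\asymp(1+|x|)^{-\beta},\qquad |\nabla f|+|\nabla^2f|\lesssim f .
\end{equation}
Hence, for a finite measure $\nu$ on $\TT_\ell$, the field $V=k_\ell*\nu$ satisfies
\begin{equation}\label{eq:field}
|\nabla^2V|\lesssim V,\qquad V(y)\gtrsim\frac{V(z)}{(1+|y-z|)^{\beta}},\qquad
\nu(S)\lesssim\min_S V,\qquad V\lesssim\sup_S\nu(S),
\end{equation}
where $S$ denotes a unit square.

\section{RATE CONTROL: ARBITRARY SCHEDULES}\label{sec:team}
Incentives play no role in this section. If all nodes use the same MAP independently, then $\bar q=e^{-\lambda pC}$, so that $d_s=\bar q\log(1/\bar q)/C$. A mediator would like $d_s$ to be large and $\bar q$ to be small, because a small $\bar q$ discourages deviations. The obstacle is that the peaks of $Q$ cannot be narrow.

\begin{lemma}\label{lem:width}
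Let $v\ge1$. If $Q(z)\ge e^{-v}$ and $Q\le2Q(z)$ on $B(z,1)$, then $Q\gtrsim Q(z)$ on $B(z,c/\sqrt v)$.
\end{lemma}

\begin{proposition}\label{prop:key}
Every schedule has $d_s\lesssim1$. There is a constant $c_0$ such that, whenever $v\ge1$ and $\lambda\ge c_0v^2$, every schedule satisfies
\begin{equation}\label{eq:key}
d_s\lesssim v^2\,(\bar q+e^{-v}).
\end{equation}
\end{proposition}

All our constructions start from a uniform background of interferers with a dip at the origin,
\[
n_0(y)=1-\big(1-|y|^2/D^2\big)_+^4 .
\]
The next lemma says that the resulting hole survives when a small symmetric load is added, even inside the hole.

\begin{lemma}\label{lem:hole}
There are constants $D\ge1$ and $\varepsilon_0$ with the following property. Let $P\ge4D$, and let $\kappa$ be either $k_P$ or $1-\exp(-k_P/k_P(0))$. Let $\omega$ be an even measure on $\TT_P$ with $(k_P*\omega)(0)\le\varepsilon_0$. Then $H=\kappa*(n_0\,dy+\omega)$ satisfies
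\[
H(0)\asymp1,\qquad H(y)-H(0)\gtrsim\min(|y|^2,1)\quad\text{for all }y\in\TT_P .
\]
\end{lemma}

\section{GOODPUT BASED UTILITY}\label{sec:goodput}
For the utility $g-\rho p$, Definition \ref{def:CE} amounts to
\begin{equation}\label{eq:obey}
g-\rho p\ge0,\qquad \bar q-g\le\rho(1-p).
\end{equation}
Write $L=\log(1/\rho)$. When $0<L<\lambda C$, the SNE of \cite{HAB} has $d_s=\rho L/C$ and zero utility.

\begin{thm}\label{thm:goodput}
There are constants $\rho_0$ and $c_1$ such that the following holds for $0<\rho\le\rho_0$ and $\lambda\ge c_1L^2$.
\begin{itemize}
\item[(i)] Every correlated equilibrium has $d_s\lesssim\rho L^2$.
\item[(ii)] Some correlated equilibrium has $d_s\ge\lambda(g-\rho p)\gtrsim\rho L^2$. It remains an equilibrium if each node knows the positions of its own transmitter and receiver.
\end{itemize}
\end{thm}

In this range the optimal team utility per unit area is of order one. Its ratio to the equilibrium utility is infinite at the SNE. Theorem \ref{thm:goodput} shows that the best mediator reduces this ratio to $\Theta(1/(\rho L^2))$.

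The extra logarithm requires secrecy, as the next result shows.

\begin{proposition}\label{prop:public}
Suppose that the nodes transmit independently given their MAPs $p_i$, which are stationary marks of the network. Suppose that each $p_i$ is a best response given all locations and all MAPs. If $0<\rho\le1/e$ and $\lambda$ is large enough, depending on $\rho$, then $d_s\lesssim\rho L$.
\end{proposition}

\section{DELAY BASED UTILITY}\label{sec:delay}
Now take the utility $-1/g-\rho p$, and let $\lambda C>1$. By \cite{HAB}, the price $e(\lambda C)^2$ supports an SNE with delay $1/g=e\lambda C$, while below the price $(e\lambda C/2)^2$ the only SNE is $p=1$. A mediator cannot change the order of the price that is needed.

\begin{thm}\label{thm:delay}
There is a constant $c_2$ such that, if $\lambda$ is large enough and $0\le\rho\le c_2\lambda^2$, every correlated equilibrium has delay $1/g\ge\exp(c_2\sqrt\lambda)$.
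\end{thm}

We do not claim that the exponent $\sqrt\lambda$ is sharp.

\section{COMPETITION BETWEEN OPERATORS}\label{sec:operators}
Let each of $K$ operators own a Poisson population of links. Each chooses a MAP as an $\ell$-periodic function of the receiver position, where $\ell$ is a positive integer. The active receivers of operator $j$ then form a Poisson process with some intensity measure $\nu_j$. A link received at $y$ succeeds with probability $e^{-V(y)}$, where
\[
V=\sum_{j=1}^KV_j,\qquad V_j=k_\ell*\nu_j .
\]
We study the dense limit, in which the constraint that a MAP is at most one is dropped. Formally, a strategy is any finite measure $\nu_j$ on $\TT_\ell$, atoms included. There is no price. For a random profile $(\nu_1,\dots,\nu_K)$ we set
\[
U_j=\frac1{\ell^2}\,\E\int_{\TT_\ell}e^{-V}d\nu_j,\qquad d_s=\sum_jU_j .
\]
If only constant MAPs are allowed, as in \cite{HAB}, then $\nu_j=dy/C$ is dominant and $d_s=Ke^{-K}/C$.

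For a positive continuous function $\Psi$ on $\TT_\ell$, call $\nu$ a \emph{best response to} $\Psi$ if it maximizes $\int\Psi e^{-k_\ell*\nu}d\nu$ over all finite measures.

\begin{defn}
A random profile is
\begin{itemize}
\item a \emph{coarse correlated equilibrium} if no operator $j$ can raise $U_j$ by replacing $\nu_j$ with a fixed measure;
\item a \emph{correlated equilibrium} if each $\nu_j$ is almost surely a best response to $\Psi_j(y)=\E[e^{-(V-V_j)(y)}\mid\nu_j]$;
\item a \emph{Nash equilibrium} if it is a correlated equilibrium and the $\nu_j$ are independent.
\end{itemize}
\end{defn}

In the first case an operator decides whether to follow the mediator before it sees its recommendation. In the second it decides afterwards.

\begin{thm}\label{thm:operators}
Let $K$ be large enough and let $\ell\ge K^{1/(3\beta-2)}$ be an integer. Uniformly in $\ell$:
\begin{itemize}
\item[(i)] Nash equilibria exist, and each has $d_s=\exp(-\Theta(K))$.
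\item[(ii)] The supremum of $d_s$ over correlated equilibria is $\exp\big(-\Theta(K^{(2\beta-2)/(3\beta-2)})\big)$.
\item[(iii)] The supremum of $d_s$ over coarse correlated equilibria is $\exp(-\Theta(\sqrt K))$.
\end{itemize}
The upper bounds on $d_s$ hold for every integer $\ell\ge1$.
\end{thm}

Here is an informal account of the exponent in (ii). The mediator creates holes with $V\asymp v$ on a secret lattice of spacing $P$, and gives each operator a translate of that lattice. About $v$ operators receive the true holes. The others receive decoys, mostly at distance of order $P$ from the holes. The decoys must not fill the holes, which requires $KP^{-\beta}\lesssim v$.

An operator that adds a link in search of a hole gains about $e^{-v}/(vP^2)$. It also destroys a fraction $P^{-\beta}$ of the value $(v/K)e^{-v}$ of its nearest site. Obedience thus requires $KP^{\beta-2}\lesssim v^2$. The two constraints meet at $P\asymp K^{1/(3\beta-2)}$ and $v\asymp K^{(2\beta-2)/(3\beta-2)}$.

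The proof uses three lemmas. The first is the counterpart of Proposition \ref{prop:key}.

\begin{lemma}\label{lem:smooth}
Let $\nu$ be a finite measure on $\TT_\ell$ and $V=k_\ell*\nu$. Then $\int e^{-V}d\nu\lesssim\ell^2$, and for $v\ge1$,
\[
\int e^{-V}d\nu\lesssim v^2\Big(\int_{\{V\le2v\}}e^{-V}dy+\ell^2e^{-v}\Big).
\]
\end{lemma}

The second says that a best response is nowhere heavy, and that it leaves little value in the regions from which it stays away.

\begin{lemma}\label{lem:BR}
Let $\nu$ be a best response to $\Psi$. Put $W=k_\ell*\nu$, $\gamma=\Psi e^{-W}\nu$ and $\eta=1-2/\beta$. Then
\begin{itemize}
\item[(a)] $\Psi e^{-W}\le k_\ell*\gamma$ everywhere, with equality $\nu$-almost everywhere;
\item[(b)] $W\lesssim1$;
\item[(c)] $\int_{\{W\le t\}}\Psi e^{-W}dy\lesssim t^\eta\,\gamma(\TT_\ell)$ for every $t>0$.
\end{itemize}
\end{lemma}

The third certifies that a lattice is an exact best response.

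\begin{lemma}\label{lem:lattice}
There is a constant $\delta\le1$ with the following property. Let $P$ be large enough, with $\ell/P$ an integer, and let $\mathcal A=P\mathbb Z^2/\ell\mathbb Z^2$. Let $\psi$ be positive and continuous, with
\[
\psi(a)=1,\qquad \psi(a+u)\le1-\frac{|u|^2}{2\delta^2}\qquad(a\in\mathcal A,\ |u|\le\delta),
\]
and $\psi\le\delta P^{-\beta}$ outside the discs $B(a,\delta)$. Then $k_P(0)^{-1}\sum_{a\in\mathcal A}\delta_a$ is a best response to $\psi$, where $\delta_a$ is the unit mass at $a$.
\end{lemma}

\section{CONCLUSIONS}\label{sec:conclusion}
Under Rayleigh fading, a schedule that delivers packets always leaves room for an intruder. As a result, the equilibrium goodput of \cite{HAB} at low prices can be improved by one logarithmic factor and no more, and the price in its delay game has the right order. Between operators, the same limited ability to hide a hole turns an exponential loss into a stretched exponential one.

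We have determined orders of magnitude, not leading constants. Other cases left open are intensities below $\log^2(1/\rho)$, operators with finite subscriber intensities, and mediators that observe part of the fading.

\section*{APPENDICES}

\subsection*{Proof of Lemma \ref{lem:width}}
We absorb the linear part of a smooth weight into a holomorphic function. This device is familiar from sampling in weighted spaces of analytic functions \cite{BO}.

Identify the plane with $\mathbb C$. Let $J$ be the set of active nodes with $|X_j-z|\le2$, and $J'$ the set of the other active nodes. On $B(z,1)$ we have $Q(y)=\big|\prod_{j\in J}(y-X_j)\big|^\beta e^{-\varphi(y)}$, where
\[
\varphi(y)=\sum_{j\in J}\log\big(Tr^\beta+|y-X_j|^\beta\big)-\sum_{j\in J'}\log\big(1-h(y-X_j)\big).
\]
On this disc the Hessian of the $j$th term is $\lesssim h(z-X_j)$. For $j\in J$ this holds because the Hessian is bounded and $h(z-X_j)\gtrsim1$. For $j\in J'$ it follows from (\ref{eq:kernel}) and $|y-X_j|\ge1$. Hence
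\[
|\nabla^2\varphi|\lesssim\sum_je_jh(z-X_j)\le-\log Q(z)\le v .
\]
Choose $w\in\mathbb C$ with $\beta\,\mathrm{Re}(w(y-z))=\nabla\varphi(z)\cdot(y-z)$ for all $y$, and put
\[
F(y)=e^{-w(y-z)}\prod_{j\in J}\frac{y-X_j}{z-X_j}.
\]
This function is entire and $F(z)=1$. By Taylor's formula, $Q(y)/Q(z)\asymp|F(y)|^\beta$ on $B(z,v^{-1/2})$, so $|F|\lesssim1$ there. Cauchy's estimate gives $|F'|\lesssim\sqrt v$ on the disc of half that radius. Therefore $|F|\ge1/2$ on $B(z,c/\sqrt v)$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:key}}
For $a\in\mathbb Z^2$ let $S_a=a+[0,1]^2$ and $M_a=\max_{S_a}Q\in(0,1]$. Let $N$ be the number of active receivers in $S_0$. Their transmitters lie within $r+\sqrt2$ of every point of $S_0$, so $M_0\le e^{-cN}$. Also, $M\log(1/M)\le v(M+e^{-v})$ for $M\in(0,1]$ and $v\ge1$. Campbell's formula and (\ref{eq:qQ}) give
\begin{equation}\label{eq:step1}
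d_s\le(1+T)\,\E[NM_0]\lesssim v\,(\E M_0+e^{-v}).
\end{equation}
Taking $v=1$ shows that $d_s\lesssim1$.

Call $a$ a \emph{peak} if $M_b\le2M_a$ for its eight neighbors $b$. Start at $0$ and, while the current index is not a peak, move to a neighbor where $M$ is more than twice as large. The walk stops because $M\le1$. If it stops at $a$, it has made at least $\|a\|_\infty$ steps. Thus $M_0\le\sum_a2^{-\|a\|_\infty}M_a\mathbf 1\{a\text{ is a peak}\}$, and by stationarity
\begin{equation}\label{eq:step2}
\E M_0\lesssim\E\big[M_0\mathbf 1\{0\text{ is a peak}\}\big].
\end{equation}

Cut $S_0$ into $n^2\asymp v$ equal squares whose diameter is less than the radius in Lemma \ref{lem:width}. Let $\mathcal E$ be the event that each contains at least $\lambda/(2n^2)$ receivers, active or not. By the Poisson Chernoff bound, $\mathcal E$ fails with probability at most $n^2e^{-\lambda/(8n^2)}$. This is $\lesssim e^{-v}$ if $c_0$ is large.

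Suppose that $\mathcal E$ holds, that $0$ is a peak and that $M_0\ge e^{-v}$. Lemma \ref{lem:width} applies at a point $z\in S_0$ where $Q(z)=M_0$, so $Q\gtrsim M_0$ on the small square containing $z$. By (\ref{eq:qQ}),
\[
M_0\lesssim\frac v\lambda\sum_{y_i\in S_0}q_i .
\]
The sum has expectation $\lambda\bar q$. So (\ref{eq:step2}) gives $\E M_0\lesssim v\bar q+e^{-v}$, and (\ref{eq:step1}) gives (\ref{eq:key}). \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:hole}}
Both kernels are even and satisfy $\kappa\asymp k_P$ and $|\nabla^2\kappa|\lesssim k_P$. In particular $I=\int_{\TT_P}\kappa\asymp1$. Let $f=1-n_0$ and
\[
E(y)=(\kappa*f)(y)-If(y)=\int_{\TT_P}\kappa(x)\big(f(y-x)-f(y)\big)dx .
\]
Until $D$ is fixed, constants do not depend on it. The function $f$ is $C^3$, with $|\nabla^jf|\lesssim D^{-j}$ for $j\le3$. Hence $|E|\lesssim\epsilon_D$ and $|\nabla^2E|\lesssim\epsilon_D/D^2$, where
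\[
\epsilon_D=\int_{\mathbb R^2}k(x)\min(|x|/D,1)\,dx\longrightarrow0\quad\text{as }D\to\infty .
\]
Since $E$ is even, $|E(y)-E(0)|\lesssim\epsilon_D\min(|y|^2/D^2,1)$. Moreover $\kappa*n_0=In_0-E$, $n_0(0)=0$, and $n_0(y)\ge\min(|y|^2/D^2,1)$. We can therefore fix $D$ so that
\[
(\kappa*n_0)(y)-(\kappa*n_0)(0)\ge\tfrac12I\min(|y|^2/D^2,1).
\]
For this $D$ we have $(\kappa*n_0)(0)\asymp1$, because $n_0=1$ on $\{D\le|y|\le2D\}$.

The function $\kappa*\omega$ is even and nonnegative, and is $\lesssim\varepsilon_0$ at $0$. By (\ref{eq:field}) its Hessian is $\lesssim\varepsilon_0$ on $B(0,1)$. So
\[
(\kappa*\omega)(y)-(\kappa*\omega)(0)\ge-c\varepsilon_0\min(|y|^2,1)
\]
for all $y$. A small enough $\varepsilon_0$ gives the lemma. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:goodput}}
(i) By (\ref{eq:obey}), $\bar q\le\rho+d_s/\lambda$. Proposition \ref{prop:key} with $v=L$ gives $d_s\le cL^2(2\rho+d_s/\lambda)$. If $c_1$ is large, the last term can be moved to the left side.

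(ii) Let $P=4D$ and $\varepsilon=\varepsilon_0/\max k_P$. For $t\ge1$ define on $\TT_P$
\[
f_t=n_0+\frac{\varepsilon t}{\pi}\mathbf 1_{B(0,t^{-1/2})},\qquad H_t=k_P*f_t,\qquad v(t)=tH_t(0).
\]
The second term of $f_t$ has mass $\varepsilon$, so Lemma \ref{lem:hole} applies to $H_t$. In particular $v(t)\asymp t$. The function $v$ is continuous. Since $H_t$ is even and has a uniformly bounded Hessian, we also have $H_t(y)-H_t(0)\lesssim|y|^2$.

The mediator draws $Z$ uniformly on $\TT_P$ and keeps it secret. Given $Z$ and the locations, it activates the nodes independently, node $i$ with probability $tf_t(y_i-Z)/\lambda$. This is at most $1/2$ when $\lambda$ is a large enough multiple of $t^2$. The schedule is stationary.

Given $Z$, the active links form a Poisson process. By Slivnyak's theorem, a node with receiver at $y$ has success probability $\exp(-tH_t(y-Z))$, whatever its own mark and direction. Hence, for a constant $A$,
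\[
\bar q=\frac1{P^2}\int e^{-tH_t}\le\frac{Ae^{-v(t)}}t,\qquad
d_s=\frac t{P^2}\int f_te^{-tH_t}\gtrsim te^{-v(t)},\qquad \lambda p\lesssim t .
\]
The first bound follows from Lemma \ref{lem:hole}. The second follows by integrating over $B(0,t^{-1/2})$ only.

For small $\rho$, choose $t\ge1$ with $2Ae^{-v(t)}/t=\rho$. Then $t\asymp L$, so the condition on $\lambda$ holds if $c_1$ is large. We have $\bar q\le\rho/2\le\rho(1-p)$. We also have $d_s\gtrsim\rho t^2$ and $\rho\lambda p\lesssim\rho t$, so $\lambda(g-\rho p)\gtrsim\rho L^2$ for small $\rho$. Both inequalities in (\ref{eq:obey}) follow.

Finally, $y_i-Z$ is uniform given the positions of link $i$. Conditioning on these positions therefore changes none of $p$, $g$ and $\bar q$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:public}}
Let $\tilde Q(y)=\prod_j(1-p_jh(y-X_j))$, $M_0=\max_{S_0}\tilde Q$ and $N=\sum_{y_i\in S_0}p_i$. The conditional success probability of node $i$ lies between $\tilde Q(y_i)$ and $(1+T)\tilde Q(y_i)$. Again $M_0\le e^{-cN}$, so (\ref{eq:step1}) holds. By (\ref{eq:kernel}),
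\[
|\nabla\tilde Q(y)|\lesssim\sum_jp_jh(y-X_j)\prod_{i\ne j}\big(1-p_ih(y-X_i)\big)\le1,
\]
since the sum is the probability that exactly one of a family of independent events occurs.

Cut $S_0$ into $O(\rho^{-2})$ equal squares on each of which $\tilde Q$ varies by less than $\rho$. If $M_0\ge2\rho$, then $\tilde Q>\rho$ on one of them, and every node received there has $p_i=1$. That square then contains at most $N\lesssim L$ receivers. For fixed $\rho$, the probability that any of the small squares has so few receivers tends to $0$ as $\lambda\to\infty$. Thus $\E M_0\le3\rho$ for large $\lambda$. Now apply (\ref{eq:step1}) with $v=L$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:delay}}
We may assume $g>0$. A node that also transmits with probability $s$ when its mark is $0$ has goodput $g+s(\bar q-g)$ and MAP $p+s(1-p)$. At equilibrium, the derivative of its utility at $s=0$ is not positive. This gives $\bar q\le g+\rho g^2$.

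Let $A$ be a large constant and define $v$ by $d_s=Ae^{-v/2}$. Since $d_s\lesssim1$, we have $v\ge1$. Suppose that $v\le\epsilon\sqrt\lambda$ for a small constant $\epsilon$. Then (\ref{eq:key}) applies. Dividing it by $d_s$ and using $v^2e^{-v/2}\le3$, we obtain
\[
1\le c\Big(\frac{v^2}\lambda+\frac{\rho v^2d_s}{\lambda^2}+\frac{v^2e^{-v}}{d_s}\Big)\le c\Big(\epsilon^2+3Ac_2+\frac3A\Big),
\]
where $c$ is the constant of (\ref{eq:key}). This is false if we take $A$ large, and then $\epsilon$ and $c_2\le\epsilon/2$ small. So $v>\epsilon\sqrt\lambda$, and $1/g=\lambda e^{v/2}/A\ge e^{c_2\sqrt\lambda}$ once $\lambda\ge A$. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:smooth}}
Tile $\TT_\ell$ by $\ell^2$ unit squares. Let $z$ minimize $V$ over one such square $S$. By (\ref{eq:field}),
\[
\int_Se^{-V}d\nu\lesssim V(z)e^{-V(z)}.
\]
The right side is bounded, which proves the first claim. If $V(z)\ge v$, it is at most $ve^{-v}$.

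If $V(z)<v$, then $|\nabla^2V|\lesssim v$ on $B(z,1/2)$. So, for a small $c$, we have $V\le V(z)+1\le2v$ on the set $\{z+u:|u|\le c/\sqrt v,\ u\cdot\nabla V(z)\le0\}$. This set has area $\gtrsim1/v$, whence
\[
V(z)e^{-V(z)}\lesssim v^2\int_{B(z,1/2)\cap\{V\le2v\}}e^{-V}dy .
\]
The discs $B(z,1/2)$ have bounded overlap, and we sum over the squares. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:BR}}
Write $\Gamma=k_\ell*\gamma$.

(a) The derivative of the objective in the direction $\delta_y$ is $\Psi(y)e^{-W(y)}-\Gamma(y)$, so this quantity is not positive. Its integral against $\nu$ is the derivative along $(1+s)\nu$ at $s=0$, which vanishes. This proves (a). It follows that $\Gamma>0$, $W>0$ and $\gamma=\Gamma\nu$.

(b) For $y$ in a unit square $S$, (\ref{eq:field}) applied to $\Gamma$ gives
\[
\Gamma(y)\ge\int_Sk_\ell(y-z)\Gamma(z)\,\nu(dz)\gtrsim\Gamma(y)\,\nu(S).
\]
So $\nu(S)\lesssim1$ for all $S$, and $W\lesssim1$.

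(c) The measure $W^{-\eta}\nu$ gives a unit square $S$ mass $\lesssim\nu(S)^{1-\eta}\lesssim1$. Since $k_\ell$ is even,
\begin{equation}\label{eq:negmoment}
\int W^{-\eta}d\gamma=\int W^{-\eta}\,\Gamma\,d\nu=\int k_\ell*(W^{-\eta}\nu)\,d\gamma\lesssim\gamma(\TT_\ell).
\end{equation}
If $W(y)\le t$, then $(1+|y-z|)^{-\beta}\lesssim t/W(z)$ for every $z$, by (\ref{eq:field}). The integral of $(1+|u|)^{-\beta}$ over the set where it is at most $x$ is $\lesssim x^\eta$. Using (a),
\[
\int_{\{W\le t\}}\Psi e^{-W}dy\le\int\!\!\int_{\{W\le t\}}k_\ell(y-z)\,dy\,\gamma(dz)\lesssim t^\eta\int W^{-\eta}d\gamma .
\]
Now apply (\ref{eq:negmoment}). \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:lattice}}
Divide the kernel by $k_P(0)\asymp1$ and multiply all measures by the same number. We may then assume $k_P(0)=1$. The proposed measure earns $|\mathcal A|/e$, and we show that an arbitrary $\nu$ earns no more. Constants in this proof do not depend on $\delta$.

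For $a,b\in\mathcal A$ put $k_{ab}=k_\ell(a-b)$ and $G_{ab}=\nabla k_\ell(a-b)$. Since $k_P$ and $k_\ell$ are even,
\begin{equation}\label{eq:sums}
\sigma:=\sum_{b\ne a}k_{ab}=1-k_\ell(0)\lesssim P^{-\beta},\qquad \sum_{b\ne a}G_{ab}=\sum_{b\ne a}G_{ba}=0,\qquad |G_{ab}|\lesssim k_{ab}.
\end{equation}

\emph{Step 1: mass away from the lattice.} Let $\nu_a$ be the restriction of $\nu$ to $B(a,\delta)$, and put
\[
F_a=\int\psi\exp\Big(-\sum_bk_\ell*\nu_b\Big)d\nu_a .
\]
Let $n_a$ be the remaining mass of $\nu$ in the square cell of side $P$ centered at $a$. Between points of one cell, $k_\ell\ge k_*:=c_*P^{-\beta}$ for a constant $c_*$. Take $\delta\le c_*e^{-2}$. Since $xe^{-x}\le1-e^{-x}$, the cell earns at most
\[
e^{-k_*n_a}\big(F_a+\delta P^{-\beta}n_a\big)\le e^{-k_*n_a}F_a+(1-e^{-k_*n_a})e^{-2}\le\max(F_a,e^{-2}).
\]

\emph{Step 2: the field near a lattice point.} Let $m_a$ be the mass of $\nu_a$. Let $z_a$ and $s_a^2$ be the means of $y-a$ and $|y-a|^2$ under $\nu_a/m_a$, both taken as zero if $m_a=0$. Define
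\[
x_a=\min(m_a,2)-1,\qquad \Delta_a=x_a^2+s_a^2\le2,
\]
\[
R_a=\sum_{b\ne a}k_{ab}\Delta_b,\qquad \Lambda_a=\sum_{b\ne a}(k_{ab}x_b-G_{ab}\cdot z_b).
\]
For $|u|\le\delta$ and $b\ne a$, Taylor's formula and (\ref{eq:kernel}) give
\[
(k_\ell*\nu_b)(a+u)\ge(1+x_b)\big[k_{ab}+G_{ab}\cdot(u-z_b)-ck_{ab}(|u|^2+s_b^2)\big].
\]
We have $|x_bG_{ab}\cdot(u-z_b)|\lesssim k_{ab}(\Delta_b+|u|^2)$. Sum over $b$ and use (\ref{eq:sums}). For large $P$ and a constant $c_3$, this yields
\begin{equation}\label{eq:others}
\sum_{b\ne a}(k_\ell*\nu_b)(a+u)\ge\sigma+\Lambda_a-c_3R_a-|u|^2 .
\end{equation}
Since $\nabla k_\ell(0)=0$, there is also a constant $c_4$ with
\begin{equation}\label{eq:own}
(k_\ell*\nu_a)(a+u)\ge m_a\big[1-\sigma-c_4(|u|^2+s_a^2)\big].
\end{equation}

\emph{Step 3: the payoff at a lattice point.} We claim that for small $\delta$ and large $P$,
\begin{equation}\label{eq:Fa}
F_a\le e^{-1+t_a},\qquad t_a:=\sigma x_a-\Lambda_a+c_3R_a-\Delta_a/20 .
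\end{equation}

Suppose $m_a>2$. The right sides of (\ref{eq:others}) and (\ref{eq:own}) add up to at least $0.9m_a+\Lambda_a-c_3R_a$. Moreover
\[
m_ae^{-0.9m_a}\le2e^{-1.8}\le e^{-1.1}\le e^{-1+\sigma x_a-\Delta_a/20}.
\]
This gives (\ref{eq:Fa}).

Suppose $0<m_a\le2$, the case $m_a=0$ being trivial. Put $c_5=2c_4+1$, and let $\langle\cdot\rangle$ be the mean over $a+u$ distributed as $\nu_a/m_a$. Then
\[
F_a\le m_ae^{-m_a(1-\sigma)-\sigma}\;e^{-\Lambda_a+c_3R_a}\;e^{2c_4s_a^2}\Big\langle\Big(1-\frac{|u|^2}{2\delta^2}\Big)e^{c_5|u|^2}\Big\rangle .
\]
Take $\delta^2\le1/(6c_5)$. Then $e^{c_5|u|^2}\le1+2c_5|u|^2$, so the mean is at most $1-c_5s_a^2$. The last two factors together are thus at most $e^{-s_a^2}$. Next,
\[
m_ae^{-m_a(1-\sigma)-\sigma}=(1+x_a)e^{-1-x_a+\sigma x_a}\le e^{-1-x_a^2/4+\sigma x_a},
\]
because $\log(1+x)\le x-x^2/4$ on $(-1,1]$. This gives (\ref{eq:Fa}) again.

\emph{Step 4: summation.} We have $|\Lambda_a|+R_a\lesssim\sigma$, so $|t_a|\le1$ for large $P$. Therefore
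\[
\max(F_a,e^{-2})\le e^{-1+t_a}\le e^{-1}(1+t_a+t_a^2).
\]
By the Cauchy--Schwarz inequality, $\Lambda_a^2\lesssim\sigma R_a$. Hence $t_a^2\le\Delta_a/100+c\sigma(\Delta_a+R_a)$. By (\ref{eq:sums}), $\sum_a\Lambda_a=\sigma\sum_ax_a$ and $\sum_aR_a=\sigma\sum_a\Delta_a$. The linear terms cancel, and for large $P$,
\[
\sum_a(t_a+t_a^2)\le\Big(-\frac1{20}+\frac1{100}+c\sigma\Big)\sum_a\Delta_a\le0 .
\]
So $\nu$ earns at most $|\mathcal A|/e$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:operators}(i)}
The functional $\int e^{-k_\ell*\nu}d\nu$ is weakly continuous and tends to $0$ as the mass of $\nu$ grows. It therefore has a maximizer. Let the operators use independent uniform translates of this maximizer. Each $\Psi_j$ is then constant, so the profile is a Nash equilibrium.

Now take any Nash equilibrium. Each $\Psi_j$ is deterministic, and $V_j\lesssim1$ by Lemma \ref{lem:BR}(b). Hence $\Psi_j\ge e^{-cK}$, and the deviation to Lebesgue measure shows that $U_j\gtrsim e^{-cK}$.

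For the upper bound let $\Pi=\E e^{-V}$, so that $\Psi_j\asymp\Pi$. Let $y$ maximize $\Pi$. By Lemma \ref{lem:BR}(a), almost surely
\[
\Pi(y)\lesssim\Psi_j(y)e^{-V_j(y)}\le\int k_\ell(y-z)\Psi_j(z)\,\nu_j(dz)\lesssim\Pi(y)V_j(y).
\]
So $V_j(y)\gtrsim1$ for every $j$, and $\max\Pi\le e^{-cK}$. Lemma \ref{lem:smooth} gives $U_j\lesssim\max\Psi_j$. Thus $d_s\lesssim Ke^{-cK}$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:operators}(ii)}
\emph{Upper bound.} Let $v\ge1$ and $t=4v/K$. Conditioning on $\nu_j$ and applying Lemma \ref{lem:BR}(c),
\[
\E\int_{\{V_j\le t\}}e^{-V}dy=\E\int_{\{V_j\le t\}}\Psi_je^{-V_j}dy\lesssim t^\eta\ell^2U_j .
\]
At a point where $V\le2v$, at least $K/2$ operators have $V_j\le t$. Summing over $j$ gives
\[
\E\int_{\{V\le2v\}}e^{-V}dy\lesssim K^{-1}t^\eta\ell^2d_s .
\]
Lemma \ref{lem:smooth}, applied to $\sum_j\nu_j$, now yields
\[
d_s\lesssim\frac{v^{2+\eta}}{K^{1+\eta}}\,d_s+v^2e^{-v}.
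\]
Take $v$ to be a small constant times $K^{(1+\eta)/(2+\eta)}=K^{(2\beta-2)/(3\beta-2)}$. Then $d_s\lesssim v^2e^{-v}$.

\emph{Construction.} Let $\epsilon_1\le1$ be a small constant, chosen at the end. The other constants will not depend on it. Put
\[
P_0=(\epsilon_1K)^{1/(3\beta-2)},\qquad P=\ell/\lceil\ell/P_0\rceil\in[P_0/2,P_0],\qquad v=KP^{-\beta}\ge P^2 .
\]
Fix a radial $C^2$ function $\chi$ with values in $[0,1]$, equal to $0$ on $B(0,1/4)$ and to $1$ outside $B(0,1/3)$. Represent $\TT_P$ by the square centered at $0$. For a small constant $\varepsilon$, let $\theta=P^{-\beta}/\varepsilon$ and
\[
\mu=P^{-\beta}\delta_0+n(x)\,dx,\qquad n(x)=\theta n_0(x)+\zeta P^{-2}\chi(x/P).
\]
For large $K$ there is a $\zeta\in(0,2)$ that makes $\mu$ a probability measure, since $\theta P^2\to0$. The density $n$ is even, and $n+|\nabla^2n|\lesssim P^{-2}$.

We can write $\mu=\theta(n_0\,dx+\omega)$ with $\omega=\varepsilon\delta_0+\varepsilon\zeta P^{\beta-2}\chi(x/P)\,dx$. By (\ref{eq:kernel}), $(k_P*\omega)(0)\lesssim\varepsilon$. Fix $\varepsilon$ so that Lemma \ref{lem:hole} applies, with $\kappa=1-\exp(-k_P/k_P(0))$. Then $\kappa*\mu=\theta H$, and the even function $\Pi=(1-\theta H)^{K-1}$ satisfies
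\begin{equation}\label{eq:Pi}
\log(1/\Pi(0))\lesssim v,\qquad \Pi(y)\le\Pi(0)e^{-cv\min(|y|^2,1)},\qquad \int_{\TT_P}\Pi\lesssim\frac{\Pi(0)}v .
\end{equation}
The last bound uses $P^2\le v$.

The mediator draws $Z$ uniformly on $\TT_P$ and, independently, $\xi_1,\dots,\xi_K$ i.i.d.\ with law $\mu$. It recommends to operator $j$ the measure with mass $1/k_P(0)$ at each point of $Y_j+P\mathbb Z^2$, where $Y_j=Z+\xi_j$.

\emph{Obedience.} The variable $Y_j$ is independent of $(\xi_1,\dots,\xi_K)$, and
\[
e^{-V_i(Y_j+w)}=1-\kappa(\xi_j+w-\xi_i).
\]
Averaging first over the $\xi_i$ with $i\ne j$ and then over $\xi_j$, we obtain
\[
\Psi_j(Y_j+w)=\int\Pi(x+w)\,\mu(dx)=P^{-\beta}\Pi(0)\Big[\frac{\Pi(w)}{\Pi(0)}+\phi(w)\Big],
\]
where $\phi(w)=P^\beta\Pi(0)^{-1}\int n(x-w)\Pi(x)\,dx$. The function $\phi$ is even and nonnegative. By (\ref{eq:Pi}), both $\phi$ and $|\nabla^2\phi|$ are at most
\[
\alpha:=\frac{cP^{\beta-2}}v=\frac{cP^{3\beta-2}}K\,P^{-\beta}\le c\,\epsilon_1P^{-\beta}.
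\]
Fix $\epsilon_1$ so that $\alpha\le\delta P^{-\beta}/2$, with $\delta$ from Lemma \ref{lem:lattice}.

Let $\psi(w)=\Psi_j(Y_j+w)/\Psi_j(Y_j)$, and let $K$ be large. For $w\in\TT_P$ with $|w|>\delta$,
\[
\psi(w)\le e^{-cv\delta^2}+\alpha\le\delta P^{-\beta}.
\]
For $|w|\le\delta$ we have $\phi(w)\le\phi(0)+\alpha|w|^2$. By convexity of $s\mapsto e^{-cvs}$ on $[0,\delta^2]$,
\[
\psi(w)\le1-\Big(\frac{1-e^{-cv\delta^2}}{\delta^2}-\alpha\Big)\frac{|w|^2}{1+\alpha}\le1-\frac{|w|^2}{2\delta^2}.
\]
Lemma \ref{lem:lattice} shows that the recommendation is a best response to $\Psi_j$. The profile is therefore a correlated equilibrium.

\emph{Payoff.} The field $V_j$ equals $1$ on the lattice of operator $j$, so
\[
U_j=\frac{\Psi_j(Y_j)}{e\,k_P(0)P^2}\gtrsim P^{-2-\beta}\,\Pi(0).
\]
By (\ref{eq:Pi}) and $P^2\le v$, we get $\log(1/d_s)\lesssim v$. With $\epsilon_1$ now fixed, $v\asymp K^{(2\beta-2)/(3\beta-2)}$. \hfill$\square$

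\subsection*{Proof of Theorem \ref{thm:operators}(iii)}
\emph{Upper bound.} The measure $dy/C$ creates the constant field $1$. An operator that deviates to it earns at least $(eC\ell^2)^{-1}\E\int e^{-V}dy$. Summing the equilibrium conditions gives $\E\int e^{-V}dy\lesssim\ell^2d_s/K$. By Lemma \ref{lem:smooth},
\[
d_s\lesssim v^2(d_s/K+e^{-v}).
\]
Taking $v$ to be a small constant times $\sqrt K$ gives $d_s\lesssim v^2e^{-v}$.

\emph{Construction.} Let $P=\ell/\lfloor\ell/(4D)\rfloor\in[4D,8D]$. On $\TT_P$ let $\nu=n_0\,dy+\varepsilon\delta_0$ with $\varepsilon=\varepsilon_0/k_P(0)$, and let $H=k_P*\nu$. The mediator draws a uniform $Z$ and assigns to every operator the translate of $(t/K)\nu$ by $Z$, where $1\le t\le K$. Counting only the atoms,
\[
U_j\gtrsim\frac tK\,e^{-tH(0)}.
\]
Since $Z$ is uniform, $\E e^{-(V-V_j)(y)}$ does not depend on $y$. By Lemma \ref{lem:hole} and $t\le K$, it equals
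\[
\frac1{P^2}\int_{\TT_P}e^{-t(1-1/K)H}\,dy\lesssim\frac1t\,e^{-tH(0)}.
\]
By Lemma \ref{lem:smooth}, every fixed deviation therefore earns $\lesssim t^{-1}e^{-tH(0)}$. Let $t$ be a large enough constant times $\sqrt K$. Then no deviation is profitable, and $\log(1/d_s)\lesssim\sqrt K$. \hfill$\square$

\end{document}
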